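# A Short Proof That Semidefinite Relaxation Solves Quadratic Fractional Optimization over an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahi and Fallahi showed that semidefinite relaxation globally minimizes a ratio of two quadratic functions over an ellipsoid, when the origin is an interior point and the denominator is positive on the ellipsoid. We give a short proof under the same assumptions. Any feasible matrix of the relaxation yields a feasible point of no larger objective value, after at most one step along a line. The argument uses no S-lemma, duality, rank reduction or eigenvalues. We also prove Slater regularity and strong duality directly. For rational data, we check that an exactly feasible point within $\varepsilon$ of the optimal value is obtained in polynomial bit complexity.

**Keywords:** Quadratic fractional optimization, Semidefinite relaxation, Rounding, Global optimization.

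**Mathematics subject classification:** 90C32, 90C26, 90C22.

## 1. Introduction

Ratios of quadratic functions are minimized in portfolio selection and in data fitting. A standard example is the regularized total least squares problem

$$\min\left\{\frac{\|Ax-b\|^2}{1+\|x\|^2}:\ \|Lx\|^2\le\rho\right\}.$$

Such problems are in general nonconvex. Dinkelbach [6] related the minimization of a ratio $f_1/f_2$ to that of the functions $f_1-tf_2$. Beck and Teboulle [2] obtained an exact semidefinite optimization (SDO) relaxation for quadratic ratios over a possibly degenerate ellipsoid, under a condition on the data.

Salahi and Fallahi [14] studied the problem

$$\min\left\{\frac{f_1(x)}{f_2(x)}:\ g(x)\le0,\ x\in\mathbb R^n\right\},\tag{QCQFO}$$

where

$$f_i(x)=x^TA_ix+b_i^Tx+c_i\quad(i=1,2),\qquad g(x)=x^TA_3x+b_3^Tx+c_3,$$

and the matrices are symmetric. Their assumptions, which we keep throughout, are

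$$A_3\succ0,\qquad c_3<0,\qquad f_2>0\ \text{ on }\ E=\{x:g(x)\le0\}.\tag{1.1}$$

Their main result [14, Theorem 3.2] is that the SDO relaxation delivers a global minimizer in polynomial time. They prove Slater regularity with the S-lemma and invoke strong duality. They then split an optimal matrix by the rank-one decomposition of Sturm and Zhang [16] and verify complementary slackness.

Other proofs are available, and they cover more general constraints. Nguyen, Sheu and Xia [12] find the optimal value through the S-lemma and then solve Dinkelbach's problem. Kılınç-Karzan and Wang [10, Section 6.7] treat ratios over cones generated by rank-one matrices. That property makes duality unnecessary, but it must itself be proved. For one constraint, this can be done by the successive rotations of [16] or by Pataki's rank bound for extreme points [13] (see [4]). It can also be done by diagonalizing and averaging over random signs, as in the proof of the S-lemma in [3].

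The arguments closest to ours come from the trust-region subproblem. There one makes the Lagrangian convex by shifting by a least eigenvalue, and then moves to the boundary along a corresponding eigenvector. The boundary step goes back at least to Moré and Sorensen [11]. It is used to prove exactness or hidden convexity by Ho-Nguyen and Kılınç-Karzan [8], by Wang and Kılınç-Karzan [17], and recently by Huy et al. [9].

We borrow this boundary step, Dinkelbach's function, and the usual reading of a feasible matrix as a mean and a covariance. The simplification lies in the multiplier: *we choose it so that the Lagrangian vanishes at the mean*. It is then a quotient of two function values, and the Lagrangian need not be convex. One trace inequality supplies the direction of the step, so no eigenvalue problem, induction, extreme point or averaging is needed. We have not seen this argument in the literature.

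Section 2 recalls the homogenized problem. Section 3 proves both theorems of [14], with the same numbering. The proof of the main one, Theorem 3.2, does not use Theorem 3.1. As with the interior point methods invoked in [14], solving the relaxation in polynomial time means solving it to a prescribed accuracy. The passage from a matrix to a point is exact.

## 2. Homogenization

The generalized Charnes–Cooper transformation of (QCQFO), as used in [14], is

$$\begin{aligned}\min\quad&y^TA_1y+b_1^Tyz+c_1z^2\\&y^TA_2y+b_2^Tyz+c_2z^2=1,\\&y^TA_3y+b_3^Tyz+c_3z^2\le0,\\&z>0.\end{aligned}\tag{2.1}$$

The map

$$x\longmapsto(y,z)=\frac{(x,1)}{\sqrt{f_2(x)}}\tag{2.2}$$

is a bijection from $E$ onto the feasible set of (2.1), with inverse $x=y/z$. The objective value at $(y,z)$ is $f_1(x)/f_2(x)$. Since $E$ is nonempty and compact, both problems attain the same minimum, which we call $t^*$.

## 3. SDO Relaxation

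For a quadratic function $p(x)=x^TAx+b^Tx+c$ with $A$ symmetric, put

$$A(p)=A,\qquad M(p)=\begin{bmatrix}c&b^T/2\\b/2&A\end{bmatrix}.$$

Let $M_0=M(f_1)$, $M_1=M(f_2)$ and $M_2=M(g)$, and write $P\bullet C=\operatorname{Tr}(P^TC)$. Recall that $P\bullet C\ge0$ for positive semidefinite $P$ and $C$, and that

$$P\succ0,\quad C\succeq0,\quad C\ne0\quad\Longrightarrow\quad P\bullet C>0.\tag{3.1}$$

The relaxation of (2.1) is

$$\min\left\{M_0\bullet X:\ M_1\bullet X=1,\ \ M_2\bullet X\le0,\ \ X=\begin{bmatrix}X_{00}&x_0^T\\x_0&\overline X\end{bmatrix}\succeq0\right\},\tag{3.2}$$

and its dual is

$$\max\left\{y_1:\ Z=M_0-y_1M_1-y_2M_2\succeq0,\ \ y_2\le0\right\}.\tag{3.3}$$

If $(y,z)$ is feasible for (2.1) and $w=(z,y^T)^T$, then $ww^T$ is feasible for (3.2) with the same objective value. In particular, (3.2) has a feasible rank-one matrix of value $t^*$.

We begin with the regularity theorem.

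**Theorem 3.1.** *Under* (1.1), *problems* (3.2) *and* (3.3) *are strictly feasible, and both attain the optimal value $t^*$.*

*Proof.* We first prove a special case of the S-lemma. For a quadratic function $q$,

$$q>0\text{ on }E\quad\Longrightarrow\quad M(q)+\mu M_2\succeq0\ \text{ for some }\mu>0.\tag{3.4}$$

Let $a$ maximize $-g/q$ over $E$. The maximum is positive because $g(0)<0$, and we call it $1/\mu$. Then $a$ is interior to $E$, and $q+\mu g\ge0$ on $E$ with equality at $a$. A local minimizer of a quadratic function is global, so $q+\mu g\ge0$ on $\mathbb R^n$. Thus the quadratic form of $M(q)+\mu M_2$ is nonnegative on vectors with nonzero first coordinate, and by continuity on all vectors. This proves (3.4).

For $t<t^*$ and small $\delta>0$, we may apply (3.4) to $q=f_1-tf_2-\delta(1+\|x\|^2)$. This gives

$$M_0-tM_1+\mu M_2\succeq\delta I,$$

so $(t,-\mu)$ is strictly feasible for (3.3). The upper left entry shows that $0<\mu<(c_1-tc_2)/|c_3|$. Letting $t\uparrow t^*$ and passing to a convergent subsequence of multipliers, we obtain a dual feasible point of value $t^*$. The primal problem also takes this value, and every feasible pair satisfies

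$$M_0\bullet X-y_1=Z\bullet X+y_2\,M_2\bullet X\ge0.$$

Hence $t^*$ is optimal for both problems.

Finally, $c_2=f_2(0)>0$, and a strictly feasible matrix for (3.2) is

$$X^\circ=\frac{\operatorname{diag}(1,\eta I_n)}{c_2+\eta\operatorname{Tr}A_2},\qquad \eta=\frac{\min(c_2,-c_3)}{1+|\operatorname{Tr}A_2|+\operatorname{Tr}A_3}.\qquad\square$$

We now come to the main theorem.

**Theorem 3.2.** *Assume* (1.1). *From any feasible matrix $X$ of* (3.2), *one can compute a feasible point of* (2.1) *with objective value at most $M_0\bullet X$. This takes $O(n^3)$ arithmetic operations and comparisons, and at most two square roots.*

*Consequently,* (3.2) *attains the optimal value $t^*$. Every optimal matrix gives a global optimal solution of* (2.1), *and every feasible $\varepsilon$-optimal matrix gives a feasible $\varepsilon$-optimal solution.*

*Proof.* Put $t=M_0\bullet X$ and $q=f_1-tf_2$, so that $M(q)\bullet X=0$. By (2.2), it suffices to find $x\in E$ with $q(x)\le0$.

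We have $X_{00}>0$. Otherwise $x_0=0$ and $A_3\bullet\overline X\le0$, so $X=0$ by (3.1), contradicting $M_1\bullet X=1$. Define

$$m=x_0/X_{00},\qquad C=\overline X/X_{00}-mm^T.$$

Then $C\succeq0$, since it is a Schur complement in $X/X_{00}$. Every quadratic function $p$ satisfies $M(p)\bullet X/X_{00}=p(m)+A(p)\bullet C$. In particular,

$$q(m)+A(q)\bullet C=0,\qquad g(m)+A_3\bullet C\le0.\tag{3.5}$$

The second relation gives $m\in E$. If $q(m)\le0$, take $x=m$.

Otherwise the first relation gives $C\ne0$, and the second then gives $g(m)<0$. Set

$$h=q+\mu g,\qquad\mu=-\frac{q(m)}{g(m)}>0.$$

Then $h(m)=0$, so (3.5) yields $A(h)\bullet C\le0$. By (3.1), $A(h)$ is not positive definite. Choose $v\ne0$ with $v^TA(h)v\le0$, and choose its sign so that $\nabla h(m)^Tv\le0$. Then

$$h(m+sv)=s\,\nabla h(m)^Tv+s^2\,v^TA(h)v\le0\qquad\text{for all }s\ge0.$$

Since $g(m)<0$ and $v^TA_3v>0$, the quadratic equation $g(m+sv)=0$ has a positive root $s$. The point $x=m+sv$ lies in $E$ and satisfies $q(x)=h(x)\le0$, as required.

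It follows that every feasible $X$ has value at least $t^*$. Some feasible matrix has value $t^*$, so the stated consequences hold.

It remains to count operations. To find $v$, run Gaussian elimination on $A(h)$, without interchanges, up to the first nonpositive pivot. The leading block ending at that position has the form $\begin{bmatrix}H&u\\u^T&\alpha\end{bmatrix}$, with $H$ positive definite or empty. For $v=(-H^{-1}u,1,0,\dots,0)$, the number $v^TA(h)v=\alpha-u^TH^{-1}u$ is that pivot. This costs $O(n^3)$ operations. The other steps cost $O(n^2)$ operations, one square root for $s$, and one in (2.2). $\square$

Together with the polynomial solvability of SDO, which [14] quotes, this proves the main theorem of [14]. For completeness, we also verify that solvability in the bit model. We use the following result of Grötschel, Lovász and Schrijver [7], in the form given in [5, Theorem 1.1].

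> Consider the minimization of a rational linear function over the matrices $Y\succeq0$ that satisfy given rational linear equations. Let a rational feasible $Y^\circ$ and rationals $r,R>0$ be given. Suppose that, within the affine space defined by the equations, the feasible set contains the Frobenius ball of radius $r$ about $Y^\circ$ and lies in the ball of radius $R$. Then, for rational $\varepsilon>0$, a rational feasible $\varepsilon$-optimal matrix can be found in time polynomial in the bit sizes of the data, $Y^\circ$, $r$, $R$ and $\varepsilon$.

**Corollary 3.3.** *Assume* (1.1), *and let the data and $\varepsilon>0$ be rational. In time polynomial in their bit sizes, one can find $x\in E$ with $f_1(x)/f_2(x)\le t^*+\varepsilon$. The point is given as $x=x'+\sqrt d\,x''$, with $x',x''\in\mathbb Q^n$ and rational $d\ge0$.*

*Proof.* Write (3.2) in the variable $Y=\operatorname{diag}(X,\xi)\succeq0$, with the equation $M_2\bullet X+\xi=0$. Take $Y^\circ=\operatorname{diag}(X^\circ,-M_2\bullet X^\circ)$. This is a positive diagonal matrix, and its least diagonal entry serves as $r$.

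To find $R$, apply (3.4) to $f_2-\delta(1+\|x\|^2)$ for small $\delta>0$. It shows that the open interval

$$J=\{\sigma>0:\ M_1+\sigma M_2\succ0\}$$

is nonempty. The interval is bounded because $c_3<0$, and its endpoints are roots of the nonzero rational polynomial $\sigma\det(M_1+\sigma M_2)$. In polynomial time we can compute this polynomial, isolate its real roots [1, Chapters 8 and 10], and test one rational number between each pair of consecutive roots. This finds a rational $\sigma\in J$.

Put $B=M_1+\sigma M_2$. Every feasible $Y$ satisfies $B\bullet X+\sigma\xi=1$. Since $B\succeq I/\operatorname{Tr}(B^{-1})$, we get

$$\|Y\|_F\le\operatorname{Tr}X+\xi\le\operatorname{Tr}(B^{-1})+1/\sigma.$$

Twice this bound serves as $R$.

The quoted result now gives a rational feasible $X$ of value at most $t^*+\varepsilon$. Apply the construction of Theorem 3.2. Gaussian elimination has polynomial bit complexity [15, Theorem 3.3], and the only step in computing $x$ that can leave the rationals is the square root in $s$. $\square$

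An exact minimizer cannot in general be obtained by rational operations alone. For $f_1=-x^2$, $f_2=1$ and $g=x^2-2$, the rational matrix $\operatorname{diag}(1,2)$ is optimal, while the minimizers are $\pm\sqrt2$.

## 4. Conclusions

Under the assumptions of [14], exactness of the SDO relaxation follows from the two relations (3.5). Either the mean of a feasible matrix is already as good as the matrix, or one ray from the mean meets the boundary of the ellipsoid at such a point. The matrix need not be optimal, so the same proof applies to the approximate solutions that polynomial algorithms produce. Strict convexity of the constraint is used throughout, and the argument does not replace the S-lemma or the rank-one decomposition for indefinite constraints.
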